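# A Short Convergence Proof for Convex Optimization-Based Recursive Identification of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Zhao, and Chen proposed recursive algorithms with expanding truncations that identify a linear stochastic system from a convex loss. This paper gives a short, self-contained proof of their strong consistency. First, we show that the empirical risk converges almost surely at each fixed parameter value. Second, we show by a deterministic argument that this convergence forces both the off-line and the recursive estimates to the true parameter. The argument compares values of the loss and never differences of its derivative. It therefore treats the smooth, $L_1$, and quantile losses together, allows arbitrary diverging truncation bounds, and needs no general theorem of stochastic approximation. An example shows that a joint condition on regressors and noise, used tacitly in the original proof, cannot be omitted.

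**Index Terms.** System identification, convex loss, subgradient method, expanding truncations, strong consistency.

## I. Introduction

A basic task of system identification is to recover the vector $\theta^*\in\mathbb R^d$ in
$$
y_{k+1}=\theta^{*T}x_k+w_{k+1},\qquad k\ge0, \tag{1}
$$
from the regressors $x_k\in\mathbb R^d$ and outputs $y_{k+1}\in\mathbb R$, the noise $w_{k+1}$ being unobserved. In a dynamic system the regressors are dependent. For robustness one often measures the residual by a convex loss $\Phi$ other than the square, and for online use one wants a recursive estimate.

Ding, Zhao, and Chen [1] address these requirements with stochastic approximation algorithms with expanding truncations (SAAWET) [2], [3]. Their main result [1, Theorem 3] is the almost sure convergence of the recursion for a class of differentiable losses. Its counterparts for the $L_1$ and quantile losses are [1, Theorems 4 and 5]. The proof splits the update into a mean field and a noise, and invokes the general convergence theorem of SAAWET. The noise depends on the current estimate, and most of the work goes into controlling it.

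Other convergence theorems do not remove this work. Lelong [4] gives a direct proof for truncated algorithms, assuming that a localized noise series converges. For independent data that series is a martingale, but for dependent regressors it need not be. Laruelle and Pagès [5] allow dependent data in an untruncated recursion, but require the update to grow at most linearly in the parameter. This excludes $\Phi(t)=|t|^l$ with $l>2$. Duchi *et al.* [6] treat nonsmooth convex losses and mixing data, for averaged iterates on a bounded domain.

Two older ideas are closer to the present proof. For linear recursions with gain $1/k$, convergence can be deduced from convergence of arithmetic means of the data; see Györfi [7] and Walk and Zsidó [8]. For a finite sum of convex functions, Nedić and Bertsekas [9, Lemma 2.1] bound the progress of a cycle of subgradient steps by the function values at the start of the cycle. We combine these ideas as follows.

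- First, we prove a strong law for the loss at each fixed parameter value. No other probabilistic limit theorem is needed.
- Second, we bound the subgradients on any ball by finitely many values of the loss, so that the same strong law controls the step lengths.
- Third, we apply the inequality of [9] to the blocks $n\le k<e^Tn$. The resulting lemma yields both the finiteness of the number of truncations and the convergence.

This gives Theorems 1–5 of [1], with the tacit assumption of that paper made explicit (Remark 1). Apart from elementary facts, the only result quoted without proof is a classical covariance inequality, and it is applied to the data alone.

Section II treats the criteria and the off-line estimates, and Section III the recursive algorithms. Section IV contains two examples and Section V concludes. The Appendix contains the technical lemmas and the remaining proofs.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb I_{[\cdot]}$ is an indicator, and $\mathbb Q^d$ is the set of rational points. For a convex $f:\mathbb R^d\to\mathbb R$, $\partial f(\theta)$ is the nonempty set of vectors $g$ with $f(\theta')\ge f(\theta)+g^T(\theta'-\theta)$ for all $\theta'$. Balls have positive radius, and $\operatorname{sgn}(0)=1$.

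## II. Convex Identification Criteria

Define the loss at time $k$, the empirical risk, and the expected risk by
$$
f_k(\theta)=\Phi(y_{k+1}-\theta^Tx_k),\qquad
R_N(\theta)=\frac1N\sum_{k=1}^Nf_k(\theta),\qquad
R(\theta)=\mathbb Ef_k(\theta).
$$
The off-line estimate $\widehat\theta_N$ is any minimizer of $R_N$. The assumptions of [1] are the following.

- **A1)** $\Phi:\mathbb R\to[0,\infty)$ is convex, has $0$ as its only minimizer, and satisfies $\Phi(t)\le c(|t|^l+1)$ for some $c,l>0$.
- **A2)** The $x_k$ share a density that is positive on a ball $B_r(0)$. They have mean zero and a finite moment of some order greater than $2(l+2)$. The sequence $\{x_k\}$ is $\phi$-mixing with geometrically decaying coefficients (see Appendix A).
- **A3)** The $w_{k+1}$ are i.i.d., with an even density that is continuous and positive at $0$, and a finite moment of some order greater than $2l$. For each $k$, $w_{k+1}$ and $x_k$ are independent.

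These assumptions fix the law of each pair $(x_k,w_{k+1})$, so $R$ is finite and does not depend on $k$. They do not control the dependence between different pairs. For that we use:

- **A4)** Either (a) the pairs $(x_k,w_{k+1})$ are $\phi$-mixing with geometrically decaying coefficients, or (b) each $w_{k+1}$ is independent of $\mathcal G_k=\sigma(x_0,\dots,x_k,w_1,\dots,w_k)$.

*Remark 1.* Condition A4) is implicit in [1]. The proofs of Lemma 1 and Theorem 2 there apply a limit theorem for mixing sequences to functions of $(x_k,y_{k+1})$, which amounts to reading A2) as (a). Alternative (b) is the other natural reading of the assumptions, and we cover both. If $y_k$ is a component of $x_k$ up to sign, as in an ARX system, then $w_{k+1}$ is a function of $(x_k,x_{k+1})$ and (a) follows from A2). With no joint condition the consistency statements are false; see Example 1.

Throughout, $\varphi$ is any function with $\varphi(t)\in\partial\Phi(t)$ for all $t$. It is nondecreasing, hence measurable.

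**Theorem 1.** *Under A1)–A3), $R$ is convex and $R(\theta)>R(\theta^*)$ for every $\theta\ne\theta^*$.*

*Proof.* See Appendix B. ∎

**Lemma 1.** *Under A1)–A4), $R_N(\theta)\to R(\theta)$ a.s. for each fixed $\theta$.*

*Proof.* See Appendix C. ∎

Since $\mathbb Q^d$ is countable, under A1)–A4) almost every sample path has the following property, with $\bar R=R$ and $\theta^\circ=\theta^*$.

- **P)** The functions $f_k:\mathbb R^d\to[0,\infty)$ are convex, and $R_N\to\bar R$ pointwise on $\mathbb Q^d$, where $\bar R:\mathbb R^d\to\mathbb R$ is convex and has a unique minimizer $\theta^\circ$.

The rest of the analysis is deterministic and uses only P).

**Lemma 2.** *Assume P), and let $B$ be a closed ball. There are numbers $L_k\ge0$, whose arithmetic means have a finite limit, such that*
$$
\|g\|\le L_k,\qquad |f_k(\theta)-f_k(\theta')|\le L_k\|\theta-\theta'\| \tag{2}
$$
*for all $\theta,\theta'\in B$ and $g\in\partial f_k(\theta)$. Moreover, $R_N\to\bar R$ uniformly on $B$.*

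*Proof.* See Appendix D. ∎

**Theorem 2.** *Under A1)–A4), almost surely $R_N\to R$ uniformly on compact sets and $\widehat\theta_N\to\theta^*$.*

*Proof.* Lemma 2 gives the uniform convergence. Fix $\delta>0$. For all large $N$, we then have $R_N(\theta)>R_N(\theta^*)$ on the sphere $\|\theta-\theta^*\|=\delta$, and by convexity also outside it. Hence $R_N$ attains its minimum, and every minimizer lies within $\delta$ of $\theta^*$. ∎

*Remark 2.* Lemma 2 is a version of the classical results [10, Theorems 10.6 and 10.8], and the proof of Theorem 2 is the standard one for convex M-estimators. The extra information needed for the recursion is that each individual $f_k$ has a bound $L_k$ and that these bounds have convergent means.

## III. Recursive Identification Algorithms

### A. A general convex function $\Phi$ with subgradient $\varphi$

Put
$$
g_k(\theta)=-x_k\,\varphi(y_{k+1}-\theta^Tx_k).
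$$
The subgradient inequality for $\Phi$ shows that $g_k(\theta)\in\partial f_k(\theta)$.

> **Algorithm 1** (the recursion of [1], for a general convex loss).
> Take any $\theta_1$ and any nonnegative sequence $\{M_j\}_{j\ge0}$ with $M_j\to\infty$. Set $\sigma_1=1$. For $k\ge1$, compute
> $$
> \theta_{k+1}=\Big(\theta_k-\frac{g_k(\theta_k)}k\Big)\,\mathbb I_{[\|\theta_k-g_k(\theta_k)/k\|\le M_{\sigma_k}]},\qquad
> \sigma_{k+1}=\sum_{i=1}^k\mathbb I_{[\|\theta_i-g_i(\theta_i)/i\|>M_{\sigma_i}]}.
> $$

A truncation resets the estimate to $0$, and $\sigma_{k+1}$ counts the truncations in the first $k$ steps. To analyze the algorithm, we study the *untruncated* recursion started at a late time $n$:
$$
v_{k+1}=v_k-\frac{g_k(v_k)}k,\qquad k\ge n. \tag{3}
$$
Two things happen on a block $n\le k<e^Tn$ with $T$ small.

- The iterate moves by $O(T)$, because the $L_k$ have convergent means.
- Its squared distance to $\theta^\circ$ falls by at least $2T(\bar R(v_n)-\bar R(\theta^\circ))$, up to an error $O(T^2)+o(1)$, because the $f_k$ have convergent means.

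Repeating this over consecutive blocks gives the key lemma.

**Lemma 3.** *Assume P), and let $0<2\delta\le\Delta$. There is an $n_0$ such that every sequence (3) with $n\ge n_0$ and $\|v_n-\theta^\circ\|\le\Delta$ satisfies*
$$
\sup_{k\ge n}\|v_k-\theta^\circ\|\le\Delta+\delta,\qquad
\limsup_{k\to\infty}\|v_k-\theta^\circ\|\le3\delta .
$$

*Proof.* See Appendix E. ∎

**Theorem 3.** *On every sample path satisfying P), Algorithm 1 truncates finitely often and $\theta_k\to\theta^\circ$. In particular, under A1)–A4),*
$$
\theta_k\to\theta^*\quad\text{a.s.}
$$

*Proof.* Take $n_0$ from Lemma 3 with $\delta=1$ and $\Delta=\|\theta^\circ\|+2$. Suppose there are infinitely many truncations. Then $M_{\sigma_k}\to\infty$ and $\theta_k=0$ infinitely often, so some $n>n_0$ satisfies
$$
\theta_n=0,\qquad M_{\sigma_n}\ge2\|\theta^\circ\|+3 .
$$
By Lemma 3, the sequence (3) started from $v_n=0$ has $\|v_k\|\le2\|\theta^\circ\|+3\le M_{\sigma_n}$ for all $k\ge n$. By induction, $\theta_k=v_k$ and $\sigma_k=\sigma_n$ for all $k\ge n$. Thus no further truncation occurs, a contradiction.

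It follows that $\sigma_k$ is eventually constant, so $\{\theta_k\}$ is bounded and obeys (3) from some time on. Given $\delta>0$, apply Lemma 3 with $\Delta=2\delta+\sup_k\|\theta_k-\theta^\circ\|$ and a sufficiently late starting time. This gives $\limsup_k\|\theta_k-\theta^\circ\|\le3\delta$, and $\delta$ is arbitrary.

The last assertion follows because, by Theorem 1 and Lemma 1, P) holds a.s. with $\theta^\circ=\theta^*$. ∎

### B. The differentiable, $L_1$, and quantile functions

The three recursions of [1] correspond to three choices of $\varphi$.

**Corollary 1** ([1, Theorems 3–5]). *Assume A2)–A4). Algorithm 1 converges a.s. to $\theta^*$ in each of the following cases:*

1. *$\Phi$ is differentiable and satisfies A1), $\varphi=\Phi'$, and $M_j=j^{1/(1+2l)}$;*
2. *$\varphi(t)=\operatorname{sgn}(t)$, $l=1$, and $M_j\to\infty$;*
3. *$\varphi(t)=\gamma\mathbb I_{[t\ge0]}+(\gamma-1)\mathbb I_{[t<0]}$ with $0<\gamma<1$, $l=1$, and $M_j\to\infty$.*

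*Proof.* In cases 2 and 3, $\Phi(t)=t\varphi(t)$ satisfies A1) and has subgradient $\varphi$. So Theorem 3 applies in all three cases. ∎

*Remark 3.* The displayed quantile algorithm in [1] has absolute values inside its two indicators, which is a misprint. Case 3 is the recursion analyzed in the proof of [1, Theorem 5].

*Remark 4.* The two proofs differ in the following respects.

- In [1], stability and convergence come from the general SAAWET theorem, quoted from [3]. Here both are proved directly from Lemma 3.
- In [1, Lemmas 2 and 3], truncations on short windows are excluded by means of several weighted random series and the particular bounds $M_j=j^{1/(1+2l)}$. Here the estimates concern only (3), and the bounds need only diverge.
- In [1, Proposition 1 and Lemma 4], $R$ is differentiated and the noise is split into four terms, one of which needs a further case analysis using regularity of $\Phi'$ and growth of $\Phi''$. Here these steps and hypotheses are absent, so the nonsmooth losses need no separate treatment.

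## IV. Examples

The first example shows that A4) cannot simply be deleted. The second shows that other conditions can replace it.

*Example 1.* Let $d=1$ and $\Phi(t)=t^2/2$. Let all $x_k$ and $\eta_k$ be independent standard normal variables, and let $\zeta$ be an independent fair random sign. Put
$$
w_{k+1}=\zeta\operatorname{sgn}(x_k)|\eta_k| .
$$
Given $\zeta$, the $w_{k+1}$ are i.i.d. standard normal, so the same holds unconditionally. Given $x_k$, the variable $w_{k+1}$ is again standard normal, so it is independent of $x_k$. Thus A1)–A3) hold, as do the smoothness conditions of [1].

However, $x_kw_{k+1}=\zeta|x_k\eta_k|$. With $u=\theta-\theta^*$, the strong law gives
$$
R_N(\theta)\to\frac{1+u^2}2-\frac{2\zeta}{\pi}u\quad\text{a.s.}
$$
So P) holds with $\theta^\circ=\theta^*+2\zeta/\pi$. By Theorem 3 the recursion converges to this point, which differs from $\theta^*$.

*Example 2.* Suppose that the pairs $(x_k,w_{k+1})$ are stationary and ergodic. Birkhoff's ergodic theorem then replaces Lemma 1. Theorems 2 and 3 remain true without A4) and without mixing, and moments of order $\max\{l,1\}$ suffice in A2) and A3).

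## V. Concluding Remarks

For nonnegative convex losses and gain $1/k$, pointwise convergence of the empirical risk to a function with a unique minimizer implies convergence of both the off-line estimate and the truncated recursion. Consistency under another data model therefore reduces to identifiability and a strong law at fixed parameter values. The argument gives no convergence rate. A rate would require quantitative information on that strong law and on the growth of the risk near its minimizer.

## Appendix A. Technical Lemmas

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, set
$$
\phi(\mathcal A,\mathcal B)=\sup\{|\mathbb P(F\mid E)-\mathbb P(F)|:\ E\in\mathcal A,\ \mathbb P(E)>0,\ F\in\mathcal B\}.
$$
The $\phi$-mixing coefficients of a sequence $\{z_i\}$ are $\phi_k=\sup_n\phi\big(\sigma(z_i:i\le n),\sigma(z_i:i\ge n+k)\big)$.

**Lemma A1** (Ibragimov [11]; see [12, Theorem A.6]). *If $X$ and $Y$ are square integrable and measurable with respect to $\mathcal A$ and $\mathcal B$, respectively, then*
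$$
|\operatorname{Cov}(X,Y)|\le2\big(\phi(\mathcal A,\mathcal B)\,\mathbb EX^2\,\mathbb EY^2\big)^{1/2}.
$$

**Lemma A2.** *Let $b_k$ be elements of a normed space whose means $A_k=(b_1+\dots+b_k)/k$ converge to $b$. Fix $T>0$ and put $n'=\lceil e^Tn\rceil$. Then $\sum_{k=n}^{n'-1}b_k/k\to Tb$ as $n\to\infty$.*

*Proof.* Since $b_k/k=A_k-A_{k-1}+A_{k-1}/k$, the sum equals
$$
A_{n'-1}-A_{n-1}+\sum_{k=n}^{n'-1}\frac{A_{k-1}}k .
$$
Now use $A_k\to b$ and $\sum_{k=n}^{n'-1}1/k\to T$. ∎

## Appendix B. Proof of Theorem 1

As an expectation of convex functions, $R$ is convex. Fix $\theta\ne\theta^*$, and write $w=w_{k+1}$ and $z=(\theta-\theta^*)^Tx_k$. The variable $\varphi(w)$ is integrable, because $|\varphi(t)|\le\Phi(t+1)+\Phi(t-1)$. Independence and $\mathbb Ez=0$ give $\mathbb E[\varphi(w)z]=0$. Hence
$$
R(\theta)-R(\theta^*)=\mathbb E\big[\Phi(w-z)-\Phi(w)+\varphi(w)z\big],
$$
and the integrand is nonnegative by convexity.

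As in [1], strictness comes from the event $\{0<w<z\}$. On this event $\varphi(w)>0$, so
$$
\Phi(w-z)>\Phi(0)\ge\Phi(w)-\varphi(w)w\ge\Phi(w)-\varphi(w)z .
$$
With $a=r\|\theta-\theta^*\|/2$, the event has probability at least $\mathbb P(0<w<a)\,\mathbb P(z>a)$. Both factors are positive by the assumptions on the densities. ∎

## Appendix C. Proof of Lemma 1

Fix $\theta$ and put $u=\theta-\theta^*$. The variables $\xi_k=f_k(\theta)=\Phi(w_{k+1}-u^Tx_k)$ are nonnegative, identically distributed, and square integrable. We claim that
$$
\operatorname{Var}(\xi_1+\dots+\xi_N)=O(N). \tag{4}
$$
Under A4)(a), this follows from Lemma A1, since $\sum_k\phi_k^{1/2}<\infty$.

Under A4)(b), we have $\mathbb E(\xi_k\mid\mathcal G_k)=h(x_k)$, where $h(x)=\mathbb E\Phi(w_1-u^Tx)$. The terms $\xi_k-h(x_k)$ are martingale differences with bounded variances, so their sum has variance $O(N)$. So does the sum of the $h(x_k)$, by A2) and Lemma A1. This proves (4).

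We finish with the classical subsequence argument. By (4), $\sum_j\mathbb E(R_{j^2}(\theta)-R(\theta))^2<\infty$, so $R_{j^2}(\theta)\to R(\theta)$ a.s. For $j^2\le N<(j+1)^2$, nonnegativity gives
$$
\frac{j^2}{(j+1)^2}R_{j^2}(\theta)\le R_N(\theta)\le\frac{(j+1)^2}{j^2}R_{(j+1)^2}(\theta),
$$
and both bounds tend to $R(\theta)$ a.s. ∎

## Appendix D. Proof of Lemma 2

Choose a cube with rational vertices that contains every point within distance $1$ of $B$. Let $V$ be its vertex set, and put
$$
L_k=\sum_{v\in V}f_k(v).
$$
The arithmetic means of the $L_k$ are $\sum_{v\in V}R_N(v)$, which converge by P). Convexity and nonnegativity give $0\le f_k\le L_k$ on the cube. Hence, for $\theta\in B$ and $0\ne g\in\partial f_k(\theta)$,
$$
\|g\|\le f_k(\theta+g/\|g\|)-f_k(\theta)\le L_k .
$$
For $\theta,\theta'\in B$ and $g\in\partial f_k(\theta)$, it follows that $f_k(\theta)-f_k(\theta')\le g^T(\theta-\theta')\le L_k\|\theta-\theta'\|$. Exchanging $\theta$ and $\theta'$ completes the proof of (2).

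By (2), the $R_N$ have a common Lipschitz constant $K$ on $B$. The function $\bar R$ is continuous and is their limit on a dense subset of $B$, so it has the same constant. Convergence on a finite rational $\varepsilon$-net of $B$ then gives $\limsup_N\sup_B|R_N-\bar R|\le2K\varepsilon$ for every $\varepsilon>0$. ∎

## Appendix E. Proof of Lemma 3

*Step 1) Choice of the blocks.* Let $B$ be the closed ball of radius $\Delta+\delta$ about $\theta^\circ$. Take $L_k$ from Lemma 2, and let $L$ be the limit of their means. Put
$$
\kappa=\min_{\delta\le\|\theta-\theta^\circ\|\le\Delta}\big(\bar R(\theta)-\bar R(\theta^\circ)\big)>0 .
$$
Fix $T>0$ with $LT<\delta$ and $L^2T<\kappa$, and write $n'=\lceil e^Tn\rceil$. Lemma A2, applied in $\mathbb R$ and in $C(B)$ with the supremum norm, gives
$$
S_n:=\sum_{k=n}^{n'-1}\frac{L_k}k\to LT,\qquad
D_n(\theta):=\sum_{k=n}^{n'-1}\frac{f_k(\theta)-f_k(\theta^\circ)}k\to T\big(\bar R(\theta)-\bar R(\theta^\circ)\big),
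$$
the second uniformly on $B$. Since $2\kappa T-L^2T^2>\kappa T$, there is an $n_0\ge1$ such that, for all $n\ge n_0$,
$$
S_n\le\delta,\qquad 2D_n(\theta)-S_n^2\ge\kappa T\quad\text{whenever }\delta\le\|\theta-\theta^\circ\|\le\Delta . \tag{5}
$$

*Step 2) One block.* This is the computation of [9, Lemma 2.1], localized to $B$. Write $e_k=\|v_k-\theta^\circ\|$, and suppose that $n\ge n_0$ and $e_n\le\Delta$. With $s_k=\sum_{i=n}^{k-1}L_i/i$, we have
$$
\|v_k-v_n\|\le s_k\le\delta,\qquad n\le k\le n'. \tag{6}
$$
Indeed, $s_k\le S_n\le\delta$, and if (6) holds at some $k<n'$, then $v_k\in B$, so the next step has length at most $L_k/k$.

For $n\le k<n'$, the subgradient inequality, (2), and (6) give
$$
g_k(v_k)^T(v_k-\theta^\circ)\ge f_k(v_k)-f_k(\theta^\circ)\ge f_k(v_n)-f_k(\theta^\circ)-L_ks_k .
$$
Expanding $e_{k+1}^2$ by (3), we obtain
$$
e_{k+1}^2\le e_k^2-\frac2k\big(f_k(v_n)-f_k(\theta^\circ)\big)+\frac{2L_ks_k}k+\frac{L_k^2}{k^2}.
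$$
The last two terms add up to $s_{k+1}^2-s_k^2$. Summing over the block therefore yields
$$
e_{n'}^2\le e_n^2-2D_n(v_n)+S_n^2 . \tag{7}
$$

*Step 3) Consecutive blocks.* If $e_n\ge\delta$, then (5) and (7) give $e_{n'}^2\le e_n^2-\kappa T$. If $e_n<\delta$, then (6) gives $e_{n'}\le2\delta$. In either case,
$$
e_{n'}^2\le\max\{e_n^2-\kappa T,\ 4\delta^2\}\le\Delta^2 .
$$
So Step 2 applies again from time $n'$, and by induction to every later block. After $j$ blocks, the squared distance to $\theta^\circ$ is at most $\max\{\Delta^2-j\kappa T,\,4\delta^2\}$. At the block endpoints the distance is thus always at most $\Delta$, and eventually at most $2\delta$. By (6), within a block it exceeds its starting value by at most $\delta$. Both assertions follow. ∎
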